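# A direct randomized algorithm for solving the Sylvester matrix equation in logarithmic precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of the Sylvester equation $AX+XB=C$ is a rational function of the data, yet the standard dense solvers begin with an iterative eigenvalue computation. We show that this step can be removed, at the price of randomization and a constant factor in the number of bits. For arbitrary complex coefficients of order at most $N$, our algorithm performs $O(N^3)$ arithmetic operations and square roots, whatever the entries and the target accuracy. With probability at least $1-\eta$, it attains relative residual $\varepsilon$ in floating-point arithmetic with $7\log_2(1/\varepsilon)+O(\log(N/\eta))$ bits. The factor $7$ becomes $1$ if $A$ and $B$ have eigenvector matrices with condition numbers polynomial in $N$. The main step is a finite reduction of a randomly perturbed matrix to tridiagonal form, for which we give a complete rounding error analysis. With fast matrix multiplication the operation count falls to $O(N^{\omega_0})$, for any $\omega_0$ above the matrix multiplication exponent. We also treat mixed-precision refinement for nonsingular equations, and T- and $*$-Sylvester equations in logarithmic precision. The guarantees are asymptotic and the constants are not optimized.

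## 1. Introduction

Given $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{n\times n}$, and $C\in\mathbb C^{m\times n}$, the Sylvester equation asks for a matrix $X$ with

$$AX+XB=C. \tag{1.1}$$

This is a linear system with matrix $I_n\otimes A+B^T\otimes I_m$, and the choice $B=A^*$ gives the Lyapunov equation. Its uses in control, model reduction, and eigenvalue problems are surveyed by Simoncini [25]. We put $N=\max(m,n)$, and we say that $\widehat X$ has relative residual at most $\varepsilon$ if

$$\|A\widehat X+\widehat XB-C\|_F\le\varepsilon\bigl(\|C\|_F+(\|A\|_F+\|B\|_F)\|\widehat X\|_F\bigr). \tag{1.2}$$

The standard dense solvers [4], [15] start from a Schur decomposition, which in general cannot be obtained by finitely many arithmetic operations and radicals. This iterative step accounts for most of their cost. Dmytryshyn, Fasi, Higham, and Liu [11] make it cheaper by running it in low precision. Their work shows that the reduction of the coefficients need be neither accurate nor exactly unitary, but it still requires a low-precision eigensolver.

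We ask whether the reduced coefficients need to be triangular at all. In other words, does (1.1) have an analogue of Gaussian elimination, a direct method of cubic cost that provably works in floating-point arithmetic? The direct methods known to us are either far more expensive or rely on bases that can be exponentially ill conditioned.

We give a positive answer when randomization and a constant multiple of the usual number of bits are allowed. Our algorithm uses only Householder reductions, Gaussian elimination, and matrix products, and it performs $O(N^3)$ operations. It achieves (1.2) with probability at least $1-\eta$ whenever the unit roundoff satisfies

$$u\le(\eta/N)^{c}\,\varepsilon^{7},$$

where $c$ is an absolute constant. No assumption is made on the eigenvalues, the eigenvectors, or the separation of the coefficients. For normal coefficients, $\varepsilon^7$ can be replaced by $\varepsilon$. The precise statements are Theorem 5.2 and Corollary 5.3.

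The algorithm reduces $A$ and $B$ to tridiagonal form. The equation then becomes a five-point system on a grid, which nested dissection solves in cubic time. The difficulty is that tridiagonalization of a nonsymmetric matrix is a classical example of an unstable process [26, Chap. 6]. We prove that a small Gaussian perturbation and Gaussian starting vectors limit the amplification of rounding errors to a polynomial factor.

Section 2 collects notation and earlier work. Section 3 proves two estimates for random Krylov subspaces, and Section 4 uses them to analyze the tridiagonal reduction. The solver is presented in Section 5. Sections 6, 7, and 8 deal with mixed precision, fast matrix multiplication, and $\star$-Sylvester equations. Section 9 lists what remains open.

## 2. Background

We write $\|\cdot\|$ for the 2-norm and mark computed quantities with a hat. Real arithmetic operations and square roots have relative error at most $u$, and there is no overflow or underflow [16, sect. 2.2]. Complex operations are expressed through real ones. Input data and Gaussian samples are rounded to precision $u$ on entry, and each sample counts as one operation.

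We exclude the case $A=0$, $B=0$. After multiplying (1.1) by a power of 2, we may then assume that

$$\tfrac14\le\|A\|_F+\|B\|_F\le1. \tag{2.1}$$

Throughout, $\varepsilon,\eta\in(0,1/2]$. The notation

$$a\preceq b\quad\text{means}\quad a\le (N/\eta)^c\,b\ \text{ for an absolute constant } c.$$

These are rigorous inequalities, and no higher-order terms are dropped. The 2-norm and the Frobenius norm are interchangeable in them.

### 2.1. Error analysis

We use four standard procedures. On matrices of order $O(N)$ each costs $O(N^3)$ operations, and the following bounds hold once $u$ is below a fixed power of $\eta/N$.

**(K1) Multiplication** [16, sects. 3.5, 3.6]. The computed product of $M_1$ and $M_2$ has error $\preceq u\|M_1\|\|M_2\|$.

**(K2) QR factorization** [16, sect. 19.3]. The computed triangular factor of $M$ equals $Q^*(M+E)$, where $Q$ is exactly unitary, $\|E\|\preceq u\|M\|$, and $\|\widehat Q-Q\|\preceq u$.

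**(K3) Hessenberg reduction with starting vector $x$** [26, Chap. 6]. Householder reduction of $\left[\begin{smallmatrix}0&0\\x&M\end{smallmatrix}\right]$ leaves the first coordinate fixed. It yields $\widehat Q$ with $\|\widehat Q-Q\|\preceq u$, where $Q$ is exactly unitary, $Q^*(M+E)Q$ is upper Hessenberg, $Q^*(x+f)$ is a multiple of $e_1$, and $\|E\|+\|f\|\preceq u(\|M\|+\|x\|)$.

**(K4) LU factorization without pivoting.** At step $k$ we take $U_{kk}$ to be the 2-norm of the pivot column, so that $L$ has columns of unit norm. The only divisors are the numbers $U_{kk}$ and $L_{kk}$. If none of them vanishes, the columns of $\widehat L$ have norms in $[1/2,2]$, and the proof of [16, Thm. 9.3] gives

$$\|\widehat L\widehat U-M\|\preceq u\bigl(\|M\|+\|\widehat L\|\|\widehat U\|\bigr).$$

### 2.2. Random perturbations

A Gaussian vector or matrix has independent complex entries with density $e^{-|t|^2}/\pi$. For one such entry $t$ and any $z\in\mathbb C$, we have $\Pr(|t-z|\le s)\le s^2$. Integrating this bound gives

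$$\mathbb E|t-z|^{-1}\le2,\qquad \mathbb E|t-z|^{-3/2}\le4. \tag{2.2}$$

A matrix with distinct eigenvalues can be written as $\sum_i\lambda_iv_iw_i^*$, where $\|v_i\|=1$ and the $w_i^*$ are the rows of the inverse of $V=[v_1,\dots,v_n]$. The condition number of $\lambda_i$ is $\kappa_i=\|w_i\|$.

The idea of perturbing a matrix to control these numbers is due to Davies [8]. We use the following theorem of Banks, Kulkarni, Mukherjee, and Srivastava [3, Thm. 1.5], restated for entries of unit variance. If $A$ has order $n$, $\|A\|\le1$, $0<\delta\sqrt n<1$, and $G$ is Gaussian, then the eigenvalues of $A+\delta G$ satisfy

$$\mathbb E\sum_{\lambda_i\in\Omega}\kappa_i^2\le\frac{n}{\pi\delta^2}\operatorname{area}(\Omega) \tag{2.3}$$

for every open set $\Omega\subset\mathbb C$.

We measure nonnormality by the normalized area of the pseudospectrum,

$$\nu_\varepsilon(A)=\frac{\operatorname{area}\Lambda_\varepsilon(A)}{\pi\varepsilon^2},\qquad \Lambda_\varepsilon(A)=\{z:\sigma_{\min}(zI-A)<\varepsilon\}.$$

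For $\|A\|\le1$, this set contains a disc of radius $\varepsilon$ and lies in a disc of radius 2. Together with the Bauer–Fike theorem, this gives

$$1\le\nu_\varepsilon(A)\le4\varepsilon^{-2},\qquad \nu_\varepsilon(A)\le n\,\kappa_2(V)^2\ \text{ if } V^{-1}AV \text{ is diagonal}. \tag{2.4}$$

### 2.3. Numerical algorithms

**Methods based on eigenvalues.** Given backward stable Schur factors, the Bartels–Stewart algorithm has a relative residual of order $u$ [16, sect. 16.1]. Its worst-case cost is therefore governed by that of the eigenvalue problem. Banks, Garza-Vargas, Kulkarni, and Srivastava [2] solve that problem at the cost of $O(\log^2(N/\varepsilon))$ matrix products, with $O(\log^4(N/\varepsilon)\log N)$ bits. Colbrook [7] obtains a Schur decomposition with logarithmic precision in cubic time up to logarithmic factors, as requested in [1, Problem 3.3]. Our solver also works in logarithmic precision, but its operation count has no logarithmic factors, is independent of $\varepsilon$, and can be made subcubic.

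**Direct methods.** A QR factorization of the Kronecker matrix is stable. It costs $O(N^6)$ operations, or $O(N^5)$ after a Hessenberg reduction. Cheaper methods, such as that of Jameson [17], use characteristic polynomials or Krylov matrices. The closest result to ours in exact arithmetic is due to Kirrinnis [19], who solves (1.1) over any field at the cost of $O(\log N)$ matrix products. We know of no logarithmic precision bound for these methods. Indeed, Krylov matrices are exponentially ill conditioned even for Hermitian coefficients [5].

**Tridiagonal reduction.** Lu and Wachspress [20] proposed tridiagonalizing the coefficient of a Lyapunov equation before applying an iterative solver. Parlett [21] describes the reduction through the triangular factorization of a moment matrix, and Geist [12] gives a pivoting strategy for it. Joubert [18] studies when exact breakdown is avoided by generic starting vectors. A rounding error analysis needs quantitative bounds, which we derive next.

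## 3. Random Krylov subspaces

Let $\mathcal K_k(M,x)=\operatorname{span}(x,Mx,\dots,M^{k-1}x)$. A tridiagonal reduction can fail in two ways. The subspaces $\mathcal K_k(M,x)$ and $\mathcal K_k(M^*,y)$ may have a principal angle close to $\pi/2$, or they may be very sensitive to rounding errors. We bound the two effects in turn.

### 3.1. The angle between the left and right subspaces

Let $M=\sum_i\lambda_iv_iw_i^*$ have $n$ distinct eigenvalues, let $x$ and $y$ be independent Gaussian vectors, and fix $1\le k\le n$. Put $\xi_i=w_i^*x$ and $\zeta_i=y^*v_i$, and let $\Phi=(\lambda_i^{j-1})$ be the $n\times k$ Vandermonde matrix. The Krylov matrices of $(M,x)$ and $(M^*,y)$ satisfy

$$K_x=V\operatorname{diag}(\xi)\,\Phi,\qquad K_y^*=\Phi^T\operatorname{diag}(\zeta)\,V^{-1}.$$

Hence $H=K_y^*K_x=\Phi^T\operatorname{diag}(\xi_i\zeta_i)\Phi$. By the Cauchy–Binet formula,

$$h:=\det H=\sum_{|J|=k}(\det\Phi_J)^2\prod_{i\in J}\xi_i\zeta_i,$$

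where $\Phi_J$ consists of the rows indexed by $J$. Thus $h$ is affine in each $\xi_i$. Writing $\partial_i=\partial/\partial\xi_i$, both $h$ and $\partial_ih$ are almost surely nonzero.

The projector onto $\mathcal K_k(M,x)$ along $\mathcal K_k(M^*,y)^\perp$ is

$$P_k=K_xH^{-1}K_y^*=\sum_{i,j}\xi_i\Gamma_{ij}\zeta_j\,v_iw_j^*,\qquad \Gamma=\Phi H^{-1}\Phi^T. \tag{3.1}$$

The matrices $\Phi$ and $H$ may be exponentially ill conditioned, so we estimate $\Gamma$ through derivatives of $h$ instead. Jacobi's formula gives $\partial_ih/h=\zeta_i\Gamma_{ii}$. Differentiating $H^{-1}$ gives $\partial_j\Gamma_{ii}=-\zeta_j\Gamma_{ij}\Gamma_{ji}$. Since $\Gamma$ is symmetric, it follows that for all $i$ and $j$,

$$\zeta_i\zeta_j\Gamma_{ij}^2=a_i(a_j-b_{ij}),\qquad a_i=\frac{\partial_ih}{h},\quad b_{ij}=\frac{\partial_j\partial_ih}{\partial_ih}. \tag{3.2}$$

The operator $\partial_j$ is differentiation with respect to $x$ along the unit vector $v_j$. Condition on $y$ and on the component of $x$ orthogonal to $v_j$. Then $h$ and $\partial_ih$ are affine functions of the Gaussian scalar $t=v_j^*x$. Each of $a_j$ and $b_{ij}$ is therefore either zero or of the form $1/(t-z)$. By (2.2), the expectations over $x$ satisfy

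$$\mathbb E_x|a_j|^{3/2}\le4,\qquad \mathbb E_x|b_{ij}|^{3/2}\le4.$$

From (3.2),

$$|\xi_i\Gamma_{ij}\zeta_j|\le|\zeta_j/\zeta_i|^{1/2}\,|\xi_i|\,|a_i|^{1/2}\bigl(|a_j|^{1/2}+|b_{ij}|^{1/2}\bigr).$$

We have $(\mathbb E|\xi_i|^3)^{1/3}\le1.1\kappa_i$. Hölder's inequality with three equal exponents then yields

$$\mathbb E_x|\xi_i\Gamma_{ij}\zeta_j|\le2.2\cdot4^{2/3}\,\kappa_i\,|\zeta_j/\zeta_i|^{1/2}.$$

Each $\zeta_i$ is a Gaussian scalar, so the Cauchy–Schwarz inequality and (2.2) give $\mathbb E|\zeta_j/\zeta_i|^{1/2}\le\sqrt2$. Hence $\mathbb E|\xi_i\Gamma_{ij}\zeta_j|\le8\kappa_i$. Since $\|v_iw_j^*\|=\kappa_j$, summing in (3.1) proves the following bound, in which the eigenvalue gaps do not appear.

**Theorem 3.1.** *Let $M\in\mathbb C^{n\times n}$ have distinct eigenvalues with condition numbers $\kappa_i$, and let $x$ and $y$ be independent Gaussian vectors. For $1\le k\le n$, the projector $P_k$ exists almost surely, and*

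$$\mathbb E\|P_k\|\le8\Bigl(\sum_{i=1}^n\kappa_i\Bigr)^2.$$

### 3.2. Sensitivity to perturbations

Rounding errors depend on the random samples. We therefore need an estimate that holds for all small perturbations at once. We prove one for arbitrary polynomial maps.

First let $\Psi\not\equiv0$ be a vector-valued polynomial of degree at most $D$ in one complex variable. At a point where $\Psi\ne0$, write $\Psi'=\alpha\Psi+\Psi_\perp$ with $\Psi_\perp$ orthogonal to $\Psi$, and put $\beta=\|\Psi_\perp\|/\|\Psi\|$.

For an auxiliary Gaussian vector $a$, the scalar polynomial $\psi=a^*\Psi$ satisfies $\psi'/\psi=\alpha+\beta w$ at that point, where $w$ is a ratio of independent Gaussian scalars. The variables $w$, $-w$, and $1/w$ have the same distribution. Hence $\mathbb E|w|\ge1$, and

$$\mathbb E_a|\psi'/\psi|\ge\max(|\alpha|,\beta)\ge\frac{\|\Psi'\|}{\sqrt2\,\|\Psi\|}.$$

On the other hand, $\psi'/\psi$ is a sum of at most $D$ terms $1/(t-z)$. For a Gaussian argument $t$, (2.2) and Fubini's theorem give

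$$\mathbb E\bigl(\|\Psi'(t)\|/\|\Psi(t)\|\bigr)\le3D.$$

Now let $\Psi$ have $d$ variables, and let $g\in\mathbb C^d$ be Gaussian. Denote by $\nabla^j\Psi$ the vector of all ordered partial derivatives of order $j$. For $j<\deg\Psi$ this is a nonzero polynomial map. Applying the last bound to it in one variable at a time gives

$$\mathbb E\bigl(\|\nabla^{j+1}\Psi(g)\|/\|\nabla^j\Psi(g)\|\bigr)\le3dD.$$

By Markov's inequality, with probability at least $1-\theta$ none of these at most $D$ ratios exceeds $\tau=3dD^2/\theta$. In that case $\|\nabla^j\Psi(g)\|\le\tau^j\|\Psi(g)\|$ for every $j$. The term of order $j$ in the Taylor expansion of $\Psi(g+f)$ has norm at most $\|\nabla^j\Psi(g)\|\|f\|^j/j!$. Summing over $j\ge1$ proves the next lemma.

**Lemma 3.2.** *Let $\Psi\not\equiv0$ be a vector-valued polynomial of degree at most $D$ on $\mathbb C^d$, let $g$ be Gaussian, and let $\tau=3dD^2/\theta$ with $0<\theta<1$. With probability at least $1-\theta$,*

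$$\|\Psi(g+f)-\Psi(g)\|\le\bigl(e^{\tau\|f\|}-1\bigr)\|\Psi(g)\|\quad\text{for all } f\in\mathbb C^d.$$

## 4. Reduction to tridiagonal form

Algorithm 4.1 computes orthonormal bases of the left and right Krylov subspaces separately, as in Ruhe's two-sided Arnoldi method [22]. It then makes them biorthogonal with one LU factorization.

> **Algorithm 4.1.** Randomized tridiagonal reduction.
>
> **Input:** $A\in\mathbb C^{n\times n}$ with $n\le N$ and $\|A\|_F\le1$, and parameters $\varepsilon,\eta$.
>
> **Output:** $S$, $R\approx S^{-1}$, and a tridiagonal $T$ with $STS^{-1}\approx A$.
>
> 1. Draw independent Gaussian $G$, $x$, $y$. Set $\widetilde A=A+\delta G$, where $\delta=\varepsilon\eta/(320N)$.
> 2. Reduce $\widetilde A$ to Hessenberg form with starting vector $x$, obtaining $Q$.
> 3. Reduce $\widetilde A^*$ to Hessenberg form with starting vector $y$, obtaining $Z$.
> 4. Factorize $Z^*Q=LU$ as in (K4).
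> 5. Set $S=ZL$ and $R=UQ^*$. Let $T$ be the tridiagonal part of $R\widetilde AS$.

In exact arithmetic $SR=I$, and

$$R\widetilde AS=U(Q^*\widetilde AQ)U^{-1}=L^{-1}(Z^*\widetilde AZ)L.$$

This matrix is both upper and lower Hessenberg, so step 5 discards nothing. The algorithm needs $O(n^3)$ operations and $O(n^2)$ storage.

For the error analysis, let $\nu\ge\nu_\varepsilon(A)$ and assume that

$$u\le(\eta/N)^{c_0}\,\varepsilon\,\nu^{-3}. \tag{4.1}$$

The constants hidden in $\preceq$ will not depend on $c_0$. By taking the absolute constant $c_0$ large, we can therefore make any quantity that is $\preceq u\nu^3/\varepsilon$ smaller than a prescribed constant.

### 4.1. Conditions on the random samples

Here $\widetilde A$, $x$, and $y$ are the exact, unrounded quantities, and $\lambda_i$, $\kappa_i$, and $P_k$ refer to them. The eigenvalues of $\widetilde A$ are almost surely distinct. Each of the following five statements fails with probability at most $\eta/10$.

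(a) $\delta\|G\|_F\le\varepsilon/32$.

(b) $\|x\|+\|y\|\le20\sqrt n/\eta$.

(c) $\sum_{\lambda_i\in\Lambda_\varepsilon(A)}\kappa_i^2\le10n\varepsilon^2\nu/(\eta\delta^2)$.

(d) $\sum_k\|P_k\|\le(80n/\eta)(\sum_i\kappa_i)^2$.

(e) The conclusion of Lemma 3.2, with $\theta=\eta/(20n)$, holds for the $n$ maps

$$\Psi_k(G,x)=x\wedge\widetilde Ax\wedge\dots\wedge\widetilde A^{k-1}x$$

and for the $n$ analogous maps of $(G^*,y)$ built from $\widetilde A^*$.

Statements (a)–(d) follow from Markov's inequality. For (c) we use (2.3), and for (d) we use Theorem 3.1 conditionally on $G$. In (e), $\Psi_k$ is the vector of $k\times k$ minors of the Krylov matrix. It is a nonzero polynomial of degree at most $n^2$ in $n^2+n$ variables, so $\tau\preceq1$.

We assume from now on that all five statements hold. The rest of the argument is deterministic. By (a), every $\lambda_i$ lies in $\Lambda_\varepsilon(A)$. Then (c), (d), and the Cauchy–Schwarz inequality give

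$$\mu:=2\max_k\|P_k\|\preceq\nu. \tag{4.2}$$

### 4.2. Error analysis

**The Hessenberg reductions.** By (K3) and (b), there are exactly unitary $Q$ and $Z$, within $\preceq u$ of the computed ones, for which

$$H_1=Q^*(\widetilde A+E_1)Q,\qquad H_2=Z^*(\widetilde A^*+E_2)Z$$

are upper Hessenberg. The corresponding starting vectors are $x+f_1$ and $y+f_2$, and $\|E_i\|+\|f_i\|\preceq u$. The errors of step 1 are included in $E_i$ and $f_i$.

The pair $(\widetilde A+E_1,x+f_1)$ corresponds to a change $(E_1/\delta,f_1)$ in $(G,x)$, whose norm is $\preceq u/\varepsilon$. By (e), each $\Psi_k$ changes by a relative amount at most $\rho$, where $\rho\preceq u/\varepsilon$. In particular it stays nonzero, so the first $k$ columns of $Q$ span $\mathcal K_k(\widetilde A+E_1,x+f_1)$.

The sine of the angle between the old and new values of $\Psi_k$ is at most $\rho$. The cosine of this angle is the product of the cosines of the principal angles between the two subspaces. Hence the orthogonal projectors onto these subspaces differ by at most $\rho$ in norm. The same argument applies to $Z$.

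Let $W=Z^*Q$, with leading $k\times k$ submatrix $W_k$. Then $\sigma_{\min}(W_k)$ is the $k$th singular value of the product of the orthogonal projectors onto the perturbed left and right subspaces. For the unperturbed subspaces, that singular value is $1/\|P_k\|\ge2/\mu$. By (4.1) we have $2\rho\le1/\mu$, and therefore

$$\|W_k^{-1}\|\le\mu,\qquad k=1,\dots,n. \tag{4.3}$$

**The LU factorization.** Step 4 factorizes a matrix $\widehat W$ with $\|\widehat W-W\|\preceq u$. Suppose for the moment that

$$\text{no divisor vanishes, and }\ \Delta:=\widehat L\widehat U-W\ \text{ satisfies }\ \|\Delta\|<1/(2\mu). \tag{4.4}$$

Then $W'=\widehat L\widehat U$ has $\|W'\|\le2$ and, by (4.3), $\|(W'_k)^{-1}\|\le2\mu$. It follows that

$$\sum_{j\le k}\widehat Le_je_j^T\widehat U=W'(:,1{:}k)\,(W_k')^{-1}\,W'(1{:}k,:)$$

has norm at most $8\mu$. Taking differences and using $\|\widehat Le_k\|\ge1/2$, we get $\|e_k^T\widehat U\|\le32\mu$. Now (K4) and (4.2) yield

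$$\|\widehat L\|\preceq1,\qquad\|\widehat U\|\preceq\nu,\qquad\|\Delta\|\preceq u\nu. \tag{4.5}$$

By (4.1), this improves the bound in (4.4) to $\|\Delta\|\le1/(4\mu)$. Moreover, $1/(\widehat L_{kk}\widehat U_{kk})$ is an entry of $(W'_k)^{-1}$, so every divisor has modulus at least $1/(64\mu^2)$.

To verify (4.4), fix $\widehat W$ and the relative errors committed in the elimination. Set to zero any errors that a breakdown would leave undefined, and multiply all of them by $s\in[0,1]$. The set of $s$ for which (4.4) holds contains $0$, by (4.3). It is relatively open by continuity. It is also closed, because on this set the divisors are uniformly bounded away from zero and $\|\Delta\|\le1/(4\mu)$. It therefore contains $s=1$, and (4.5) holds.

**The similarity.** Put $S=Z\widehat L$ and $R=\widehat UQ^*$, with exact products. Then

$$SR=I+D,\qquad D=Z\Delta Q^*,\qquad\|D\|\preceq u\nu.$$

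Since $\|D\|\le1/2$, we obtain $\|S\|,\|R^{-1}\|\preceq1$ and $\|R\|,\|S^{-1}\|\preceq\nu$. By (K1), $\|\widehat S-S\|\preceq u$ and $\|\widehat R-R\|\preceq u\nu$. Hence $\|\widehat S\widehat R-I\|\preceq u\nu$ and $\|\widehat S^{-1}\|\preceq\nu$.

The matrices

$$R(\widetilde A+E_1)R^{-1}=\widehat UH_1\widehat U^{-1},\qquad S^{-1}(\widetilde A+E_2^*)S=\widehat L^{-1}H_2^*\widehat L$$

are exactly upper and lower Hessenberg, respectively. Both are within $\preceq u\nu^2$ of

$$R\widetilde AS=R\widetilde A(I+D)R^{-1}=S^{-1}(I+D)\widetilde AS.$$

The entries discarded in step 5 are therefore $\preceq u\nu^2$, and $\|\widehat T-S^{-1}\widetilde AS\|\preceq u\nu^2$. It follows that $\|\widehat T\|\preceq\nu$ and $\|\widehat S\widehat T-\widetilde A\widehat S\|\preceq u\nu^2$. Consequently

$$\|\widehat S\widehat T\widehat S^{-1}-\widetilde A\|\preceq u\nu^3,$$

and by (4.1) the left side is at most $\varepsilon/32$. Together with (a), this completes the proof of the following theorem.

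**Theorem 4.1.** *Let $A$ have order at most $N$, with $\|A\|_F\le1$ and $\nu\ge\nu_\varepsilon(A)$. Assume (4.1) with a sufficiently large absolute constant $c_0$. With probability at least $1-\eta/2$, and for all admissible rounding errors, Algorithm 4.1 runs to completion and*

$$\|\widehat S\widehat T\widehat S^{-1}-A\|\le\frac{\varepsilon}{16},\qquad\|\widehat S\widehat R-I\|\preceq u\nu,\qquad\|\widehat S\|\preceq1,\qquad\|\widehat R\|,\ \|\widehat S^{-1}\|,\ \|\widehat T\|\preceq\nu.$$

## 5. A direct algorithm for the Sylvester equation

### 5.1. The tridiagonal equation

Consider a rectangular grid with sides at most $N$, and measure distances in the maximum norm. We call $Mz=f$ a *grid system* if each node carries at most four unknowns and equally many equations, and each equation involves only unknowns within distance 1 of its node. A Sylvester equation with tridiagonal coefficients is a grid system.

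We solve such systems by the QR form of nested dissection [13], [14], which we describe for completeness. For a rectangle $\Omega$ of nodes, let $\Omega^{(j)}$ be the set of nodes within distance $j$ of it. The unknowns of $\Omega$ occur only in the rows at $\Omega^{(1)}$. To *eliminate* $\Omega$ is to transform these rows unitarily so that:

- the rows at $\Omega$ are triangular in the unknowns of $\Omega$, and
- the remaining rows at $\Omega^{(1)}$ involve only unknowns at $\Omega^{(2)}\setminus\Omega$.

Let $h$ be the longer side of $\Omega$. If $h\le4$, one dense QR factorization suffices. Otherwise, bisect the longer side by removing two adjacent grid lines $\Sigma$. This leaves rectangles $\Omega_1$ and $\Omega_2$ with $\Omega_1^{(1)}\cap\Omega_2^{(1)}=\emptyset$, which we eliminate independently.

The rows at $\Omega^{(1)}\setminus(\Omega_1\cup\Omega_2)$ then involve only unknowns at $\Omega^{(2)}\setminus(\Omega_1\cup\Omega_2)$. Both sets have $O(h)$ nodes. We finish by computing a QR factorization of the columns of this submatrix that belong to $\Sigma$, and applying the unitary factor to its other columns and to $f$.

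Two levels of recursion halve both sides. The cost thus obeys $t(h)\le4t(h/2)+O(h^3)$, and eliminating the whole grid takes $O(N^3)$ operations. The factors have $O(N^2\log N)$ entries. We replace any zero diagonal entry of the triangular factor by $u$ and solve by substitution.

There are $O(N^2)$ dense steps. By (K1) and (K2), each is an exact unitary transformation after perturbations of size $\preceq u\|M\|$ in the matrix and $\preceq u\|f\|$ in the right-hand side. These perturbations add up. Replacing zero pivots changes the matrix by at most $u$ in norm, and substitution is backward stable [16, Thm. 8.5]. We have proved the following lemma.

**Lemma 5.1.** *For any grid system, $O(N^3)$ operations produce $\widehat z$ with*

$$\|M\widehat z-f\|\preceq u\bigl((1+\|M\|)\|\widehat z\|+\|f\|\bigr),$$

*provided that $u$ is below a fixed power of $\eta/N$.*

### 5.2. Computational cost and storage

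> **Algorithm 5.1.** Direct Sylvester solver.
>
> **Input:** $A$, $B$ satisfying (2.1), $C$, and parameters $\varepsilon,\eta$.
>
> **Output:** $X$ with $AX+XB\approx C$.
>
> 1. Apply Algorithm 4.1 to $A$ and to $B$, obtaining $S_A,R_A,T_A$ and $S_B,R_B,T_B$.
> 2. Set $F=R_ACS_B$.
> 3. Solve $T_AY+YT_B=F$ as in Section 5.1.
> 4. Set $X=S_AYR_B$.

The algorithm consists of four Hessenberg reductions, two LU factorizations, one sparse QR factorization, and a fixed number of matrix products. It needs $O(N^3)$ operations and $O(N^2\log N)$ storage. The parameters $\varepsilon$ and $\eta$ enter only through the scalar $\delta$, and there is no convergence test.

### 5.3. Error analysis and attainable residual

Let $\nu=\max(\nu_\varepsilon(A),\nu_\varepsilon(B))$ and assume (4.1). With probability at least $1-\eta$, the conclusion of Theorem 4.1 holds for both coefficients. This event does not involve $C$. Define, with exact products,

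$$A'=\widehat S_A\widehat T_A\widehat S_A^{-1},\qquad B'=\widehat S_B\widehat T_B\widehat S_B^{-1},\qquad X'=\widehat S_A\widehat Y\widehat S_B^{-1},$$

and note that $\|\widehat Y\|\preceq\nu\|X'\|$.

Step 2 has error $\preceq u\nu\|C\|$. Since $\|\widehat S_A\widehat R_A-I\|\preceq u\nu$, we get

$$\|\widehat S_A\widehat F\widehat S_B^{-1}-C\|\preceq u\nu^2\|C\|.$$

For step 3, Lemma 5.1 gives

$$\|\widehat T_A\widehat Y+\widehat Y\widehat T_B-\widehat F\|\preceq u\nu\bigl(\|\widehat Y\|+\|C\|\bigr).$$

This bound also covers the rounding of the diagonal of the grid system. Multiplying the residual on the left by $\widehat S_A$ and on the right by $\widehat S_B^{-1}$, we find

$$\|A'X'+X'B'-C\|\preceq u\nu^3\bigl(\|X'\|+\|C\|\bigr). \tag{5.1}$$

The exact product in step 4 equals $X'\widehat S_B\widehat R_B$, and it is computed with error $\preceq u\nu\|\widehat Y\|$. Thus

$$\|\widehat X-X'\|\preceq u\nu^2\|X'\|. \tag{5.2}$$

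For $c_0$ large, (4.1), (5.1), and (5.2) imply

$$\|A'\widehat X+\widehat XB'-C\|_F\le\frac\varepsilon8\bigl(\|\widehat X\|_F+\|C\|_F\bigr).$$

Replacing $A'$ and $B'$ by $A$ and $B$ adds at most $(\varepsilon/8)\|\widehat X\|_F$. In view of (2.1), this gives (1.2), and our main result is proved.

**Theorem 5.2.** *There is an absolute constant $c_0$ with the following property. Let $A$ and $B$ satisfy (2.1), let $\varepsilon,\eta\in(0,1/2]$, and suppose that*

$$u\le(\eta/N)^{c_0}\,\frac{\varepsilon}{\max(\nu_\varepsilon(A),\nu_\varepsilon(B))^3}.$$

*Then, with probability at least $1-\eta$, Algorithm 5.1 terminates after $O(N^3)$ operations with a matrix $\widehat X$ that satisfies (1.2). This holds simultaneously for all right-hand sides and all admissible rounding errors.*

Inserting the bounds (2.4) gives the required number of bits.

**Corollary 5.3.** *The conclusion of Theorem 5.2 holds for all $A$ and $B$ satisfying (2.1) in an arithmetic with*

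$$7\log_2(1/\varepsilon)+O(\log(N/\eta))$$

*significant bits. If $A$ and $B$ are diagonalizable by matrices with condition number at most $\kappa$, then*

$$\log_2(1/\varepsilon)+6\log_2\kappa+O(\log(N/\eta))$$

*bits suffice, even if there are multiple eigenvalues.*

For example, suppose the result is wanted in a format with $t$ bits, and $N\le2^t$. With $\varepsilon=\eta=2^{-t}$, an internal precision of $Kt$ bits is enough, where $K$ is an absolute constant. Rounding the output to $t$ bits leaves a relative residual of at most $3\cdot2^{-t}$.

As for the Bartels–Stewart algorithm, the guarantee concerns the relative residual. The backward error with respect to $A$, $B$, and $C$ can be larger [16, sect. 16.2].

## 6. Mixed-precision iterative refinement

Theorem 5.2 holds for all right-hand sides at once, so Algorithm 5.1 can take the place of the low-precision Schur decompositions in a refinement scheme such as that of [11]. Let $u_h\le u_\ell$ be two unit roundoffs. Write $\mathcal L(X)=AX+XB$, and assume that

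$$\sigma:=\min_{\|X\|_F=1}\|\mathcal L(X)\|_F>0.$$

By (2.1), $\sigma\le1$. Choose $\varepsilon\le\sigma/8$, and let $u_\ell$ satisfy the hypothesis of Theorem 5.2. Starting from $X_0=0$, repeat the following steps.

1. Compute $C_i=C-\mathcal L(X_i)$ in precision $u_h$.
2. Solve $\mathcal L(D_i)=C_i$ by Algorithm 5.1 in precision $u_\ell$, always with the same factorizations.
3. Compute $X_{i+1}=X_i+D_i$ in precision $u_h$.

On the event of Theorem 5.2,

$$\|\mathcal L(\widehat D_i)-\widehat C_i\|_F\le\varepsilon\bigl(\|\widehat C_i\|_F+\|\widehat D_i\|_F\bigr).$$

This implies $\|\widehat D_i\|_F\le2\|\widehat C_i\|_F/\sigma$, so the left side is at most $(3\varepsilon/\sigma)\|\widehat C_i\|_F$. Put $r_i=\|C-\mathcal L(\widehat X_i)\|_F$. Adding the errors of steps 1 and 3 gives, with an absolute constant $c_1$,

$$r_{i+1}\le\frac{3\varepsilon}{\sigma}r_i+c_1Nu_h\bigl(\|C\|_F+\|\widehat X_i\|_F+\|\widehat X_{i+1}\|_F\bigr).$$

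If $X$ is the exact solution, then $\|\widehat X_i\|_F\le\|X\|_F+r_i/\sigma$. Also, $c_1Nu_h\le\varepsilon/2$ for $c_0$ large. Therefore

$$r_{i+1}\le\frac{4\varepsilon}{\sigma}r_i+3c_1Nu_h\bigl(\|C\|_F+\|X\|_F\bigr).$$

Since $4\varepsilon/\sigma\le1/2$, summing the geometric series yields the following result.

**Theorem 6.1.** *Assume (2.1), $0<\varepsilon\le\sigma/8$, and $u_h\le u_\ell$, where $u_\ell$ satisfies the hypothesis of Theorem 5.2. With probability at least $1-\eta$, every iterate satisfies*

$$\|C-A\widehat X_i-\widehat X_iB\|_F\le(4\varepsilon/\sigma)^i\|C\|_F+6c_1Nu_h\bigl(\|C\|_F+\|X\|_F\bigr).$$

The high-precision work is $O(mn(m+n))$ operations per step. The condition on $u_\ell$ is more demanding than that of [11], but no eigensolver is needed in either precision.

## 7. Fast matrix multiplication

Let $\omega$ be the exponent of matrix multiplication, and fix $\omega<\omega_1<\omega_0$. In this section all constants may depend on $\omega_0$ and $\omega_1$. Matrix multiplication [10] and QR factorization [9, sect. 4.1] of order $h$ can be performed in $O(h^{\omega_1})$ operations with the normwise bounds (K1) and (K2). The recurrence of Section 5.1 then gives a cost of $O(N^{\omega_1})$. Our analysis used only normwise bounds, so it remains to provide fast versions of (K3) and (K4).

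### 7.1. The LU factorization

Split the columns into two halves and factorize the left half recursively. Obtain the off-diagonal block of $U$ by recursive block substitution, update the trailing block, and factorize it recursively. This takes $O(N^{\omega_1})$ operations and involves no branching.

Apart from computing column norms, each operation either divides by a diagonal entry of $\widehat L$ or $\widehat U$, or subtracts a product of blocks of $\widehat L$ and $\widehat U$ from the working array. Its error is $\preceq u(\|M\|+\|\widehat L\|\|\widehat U\|)$ and enters $\widehat L\widehat U-M$ additively. There are polynomially many operations, so (K4) holds.

### 7.2. The Hessenberg reduction

We use the band reduction of Schwarz [24] in block form, as Schönhage [23] did for Hermitian matrices. To handle the dense upper triangle, we accumulate the transformations in windows, as in [6], and we do so recursively.

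Partition $M$ into $p\times p$ blocks of order $b$, allowing the last block to be smaller. Suppose that block $(i,j)$ vanishes for $i>j+d$, where $d\in\{2,3\}$. A *pass* lowers $d$ by one. It consists of the steps

$$(j,q),\qquad 1\le j\le p-d,\qquad q=j+d,\ j+2d,\ \ldots\le p,$$

taken in lexicographic order.

The *target* of step $(j,q)$ is block $(q,k)$, where $k=j$ if $q=j+d$, and $k=q-d-1$ otherwise. The step annihilates its target by a QR factorization of the stacked blocks $(q-1,k)$ and $(q,k)$. It applies the unitary factor as a similarity in block rows and columns $q-1$ and $q$. The only fill is block $(q+d,q-1)$, if that block exists, and this is the next target. The first block coordinate is never transformed.

A block Hessenberg matrix for block size $2b$ has $d=3$ for block size $b$. Two passes thus halve the block size. Starting from a power of 2 for which $p\le2$, we reach Hessenberg form in $O(\log N)$ passes.

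**Cost.** Step $(j,q)$ is determined by the principal submatrix on the *window* of block indices $[q-4,q]\cap[1,p]$, and its unitary factor acts inside that window. Steps with disjoint windows therefore commute.

Put $s=q+4j$. If $(j,q)$ precedes $(j',q')$ and their windows meet, then $j\le j'$ and $s\le s'$. Hence any ordering that respects the componentwise order of the pairs $(j,s)$ is obtained from the original one by exchanging adjacent steps with disjoint windows.

The pairs $(j,s)$ lie in a square whose side is a power of 2 of size $O(p)$. We process this square recursively, visiting its four quadrants in lexicographic order. This respects the componentwise order.

The windows in a subsquare of side $h$ lie in an interval of $O(h)$ block indices. The corresponding call receives the principal submatrix on that interval and returns the product of its unitary factors. After each of its four recursive calls, it updates the submatrix and the product by matrix multiplication. Its cost obeys

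$$t(h)\le4t(h/2)+O((hb)^{\omega_1}),\qquad t(1)=O(b^{\omega_1}).$$

Since $\omega_1>2$, a pass costs $O(N^{\omega_1})$ operations.

**Rounding errors.** Assign to each step the exactly unitary factor supplied by (K2), and consider the exact similarities of $M$ by these factors. The error in a returned product grows by a constant factor per level of recursion, plus a term $\preceq u$. The depth is $O(\log N)$, so this error is $\preceq u$.

The input of a call is obtained from that of its parent by at most three computed similarities. It is therefore within $\preceq u\|M\|$ of the exact submatrix. Consequently, each exact similarity leaves its target with Frobenius norm at most some $\beta\preceq u\|M\|$.

The same holds if these fixed unitary factors are applied in the original order. Indeed, exchanging adjacent steps with disjoint windows changes neither their product nor the value of any target just after its step.

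In the original order, a step maps the current sparsity pattern into the next pattern together with its target. The Frobenius norm of the part outside the pattern thus grows by at most $\beta$ per step. Discarding this part at the end of the pass is a backward error $\preceq u\|M\|$. The errors of the passes add up, and (K3) follows on applying the reduction to the bordered matrix.

The total cost is $O(N^{\omega_1}\log N)=O(N^{\omega_0})$, which proves the following theorem.

**Theorem 7.1.** *For every $\omega_0>\omega$, Algorithm 5.1 can be implemented with $O(N^{\omega_0})$ operations, independently of the entries and of $\varepsilon$ and $\eta$. Theorem 5.2 and Corollary 5.3 remain valid for this implementation, with constants that depend on $\omega_0$.*

## 8. The $\star$-Sylvester equation

The equation $AX+X^\star B=C$, where $\star$ denotes the transpose or the conjugate transpose, is among the extensions raised in [11]. Let all matrices have order $N$, and assume (2.1).

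Put $\widetilde A=A+\delta G$, with $\delta$ as in Algorithm 4.1. The gradient of $\det\widetilde A$ with respect to $G$ has norm $\delta|\det\widetilde A|\,\|\widetilde A^{-1}\|_F$. By Markov's inequality and Lemma 3.2, with probability at least $1-\eta/2$,

$$\|\widetilde A-A\|_F\le\varepsilon/32,\qquad\|\widetilde A^{-1}\|\preceq1/\varepsilon.$$

With $M=\widetilde A^{-1}B^\star$, $F=\widetilde A^{-1}C\widetilde A^{-\star}$, and $X=Y\widetilde A^\star$, we have

$$\widetilde AX+X^\star B-C=\widetilde A\,(Y+Y^\star M^\star-F)\,\widetilde A^\star. \tag{8.1}$$

A QR factorization of $\widetilde A$ gives $M$ and $F$ with errors $\preceq u\varepsilon^{-2}$ and $\preceq u\varepsilon^{-3}\|C\|$, respectively.

Choose a power of 2, say $\alpha$, with $\max(1,\|\widehat M\|_F)\le\alpha\preceq1/\varepsilon$. Apply Algorithm 4.1 to $\widehat M/\alpha$, with fresh samples and tolerance $\varepsilon'=(\eta/N)^{c'}\varepsilon^3$, where $c'$ is a constant fixed below. For $u$ below a fixed power of $\varepsilon'$, Theorem 4.1 applies. With probability at least $1-\eta/2$, the matrix $M'=\alpha\widehat S\widehat T\widehat S^{-1}$ then satisfies $\|M'-\widehat M\|\preceq\varepsilon'/\varepsilon$.

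The substitution $Y=\widehat S\,\widetilde Y\widehat S^\star$ leads to

$$\widetilde Y+\alpha\widetilde Y^\star\widehat T^\star=\widehat R\widehat F\widehat R^\star.$$

Equation $(i,j)$ involves only $\widetilde Y_{ij}$ and the entries $\widetilde Y_{ki}$ with $|k-j|\le1$. Place the real and imaginary parts of unknown $(i,j)$ and of equation $(i,j)$ at the node $(\min(i,j),\max(i,j))$. The result is a real grid system, to which Lemma 5.1 applies.

Three terms contribute to the residual of the original equation.

- Replacing $A$ by $\widetilde A$ contributes at most $(\varepsilon/32)\|\widehat X\|_F$.
- By (8.1), replacing $\widehat M$ by $M'$ contributes $\preceq\varepsilon'\varepsilon^{-2}\|\widehat X\|_F$. We fix $c'$ so that this is at most $(\varepsilon/16)\|\widehat X\|_F$.
- The remaining errors, including $\widehat S\widehat R-I$, carry a factor $u$. They pass through a fixed number of matrices whose norms, and those of the inverses involved, are bounded by fixed powers of $N/(\varepsilon\eta)$. As in Section 5.3, their total is at most $u\,(N/(\varepsilon\eta))^{c''}(\|\widehat X\|_F+\|C\|_F)$ for an absolute constant $c''$.

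Adding the three contributions proves our last result.

**Theorem 8.1.** *There is an absolute constant $c$ with the following property. If $A,B,C\in\mathbb C^{N\times N}$, (2.1) holds, and $u\le(\varepsilon\eta/N)^c$, then the direct method above uses $O(N^3)$ operations and, with probability at least $1-\eta$, returns $\widehat X$ with*

$$\|A\widehat X+\widehat X^\star B-C\|_F\le\varepsilon\bigl(\|C\|_F+(\|A\|_F+\|B\|_F)\|\widehat X\|_F\bigr).$$

## 9. Conclusions

A dense Sylvester equation can be solved to a small relative residual without computing any eigenvalues. With high probability, $O(N^3)$ operations in logarithmic precision suffice, and fast multiplication lowers the exponent to any number above $\omega$. The reason is that, after a Gaussian perturbation, the left and right Krylov subspaces of Gaussian vectors are well aligned and insensitive to rounding, up to polynomial factors.

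These results are theoretical. We have not computed the constant $c_0$ or run experiments, and we do not claim that Algorithm 5.1 outperforms the Bartels–Stewart algorithm at practical sizes. For highly nonnormal coefficients, our bound asks for considerably more precision than that algorithm needs.

Two questions remain open. The first is whether the randomness can be removed while the method stays direct and cubic. The second is how far the factor 7 in Corollary 5.3 can be lowered, and in particular whether some direct cubic method attains the factor 1 for all coefficients.
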